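\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{Memory and randomization\\ in deterministic mean field games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
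In the deterministic mean field games on networks studied by Achdou, Marchi and Tchou, an equilibrium is a probability measure on trajectories. We ask what an agent must remember, and how much she must randomize, in order to play such a game.

Under their standing assumptions, we prove that no memory is needed. On any finite network, every mild solution is generated by an equilibrium which is the law of a Markov process, and in which an agent arriving at a vertex continues according to a law that depends only on the vertex and the time. No regularity of the fluxes at the vertices is required.

If the initial distribution has no atom and the cumulative fluxes have bounded variation, the same mild solution is also generated by an equilibrium whose entropy, given the initial position, is at most $\log(N-1)$ per unit of mass leaving a vertex of degree $N\ge 3$. This constant is optimal on every junction. The condition on the fluxes cannot be dropped: on every junction with at least three edges, there is a game with smooth running costs whose only equilibrium obliges half of the agents to make infinitely many random choices.
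\end{abstract}

\paragraph{MSC codes} 35Q89, 35R02, 49N80, 60J25, 91A16.

\section{Introduction}

This article concerns the strategies behind the equilibria of deterministic mean field games (MFGs) on a network. Achdou, Marchi and Tchou \cite{AMT}, extending \cite{AMMT} and using the Lagrangian formulation of \cite{CC}, proved that these games have \emph{relaxed equilibria}, which are probability measures $\mu$ on optimal trajectories. Each one generates a \emph{mild solution} $(u,m)$, where $u$ is the value function and $m(t)$ the distribution of the agents at time $t$. Read literally, $\mu$ tells an agent to draw her whole trajectory in a lottery and to remember the outcome. However, many equilibria may generate the same mild solution. Can one of them be played without memory? How small can the lottery be made?

In $\R^d$, with regular data and an absolutely continuous initial distribution, these questions do not arise, because almost every agent has a single optimal trajectory, which follows a feedback, see \cite{C}. On a network, a stream of agents may have to divide at a vertex. If the fluxes $q_i$ from the vertex into the edges are measures, it is natural to send the agents into the edges in proportion to $q_i^+$. But \cite[Theorem 3.9]{AMT} provides these fluxes only as distributions, and we shall see that they need not be measures, so this rule may be meaningless. Moreover, the assumptions of \cite{AMT} do not prevent optimal trajectories from merging and splitting inside the edges.

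Our first result, Theorem \ref{th:markov}, is that memory is nevertheless unnecessary. Under the standing assumptions of \cite{AMT}, every mild solution is generated by an equilibrium which has the Markov property at every deterministic time and at every arrival at a vertex from an edge. Our second result, Theorem \ref{th:entropy}, bounds the randomization by the fluxes. If the initial distribution has no atom and the total outflow $\Phi_O$ of each vertex $O$ is finite, then the mild solution is generated by an equilibrium in which the mean entropy of an agent's lottery is at most
\[
\sum_{O:\ \deg O\ge3}\Phi_O\,\log(\deg O-1).
\]
Finally, on any junction with at least three edges, Theorem \ref{th:example} provides games with a unique equilibrium for which this bound is an equality, and a game with infinite outflow in which half of the agents must use a lottery without atoms.

The closest earlier work on the first question seems to be that of Boubel and Juillet \cite{BJ1,BJ2}. With any family of probability measures on the real line, they associate a Markov process which has these marginals and minimal kinetic energy. The obstacle is that the Markov property does not pass to weak limits. In the tradition of Kellerer \cite{Ke}, they overcome it by working in a special class of transition kernels, those which preserve the order of $\R$. No such order is available across a branching vertex. Krylov's selection \cite{Kr} yields Markov families of optimal trajectories, but it does not keep the marginals, so it need not yield an equilibrium. The Markovian equilibria of Lacker \cite{L} have controls that are functions of time and state. Without noise, this does not make the state a Markov process, and on a network such a feedback says nothing about a decision taken during an instantaneous visit to a vertex. In the transport model of \cite{CDT}, the edges are one-way and the turning ratios are data. As for the second question, randomization can be eliminated from nonatomic games with finitely many actions \cite{DWW,S}, but not always from those with a continuum of actions \cite{RSY}. We know of no earlier estimate of the randomization needed in a deterministic MFG.

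Our method is the following. We first rearrange the trajectories so that they do not cross inside the edges. We then use the fact that the concatenation of two laws at a given time is separately continuous, although not jointly continuous. In a minimal compact set of laws which is stable under concatenation, it follows that a Baire generic element is Markov at any prescribed countable set of times. The use of a minimal set is borrowed from Ellis' argument on compact semigroups \cite{E}. To reach all times, we use order preserving kernels, as in \cite{BJ1}, but only locally in the edges, and we treat the atoms of $m(t)$ separately. For the entropy bound, we cut the trajectories at the vertices and reassemble them, in the manner of a path decomposition of a flow \cite{FF}.

Section \ref{sec:setting} recalls the game and contains the rearrangement. Markov equilibria are constructed in Section \ref{sec:markov}. The entropy bound is proved in Section \ref{sec:entropy}, and Section \ref{sec:example} contains the examples.

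\subsection{Notation}

\paragraph{Networks}
As in \cite[Section 4]{AMT}, a network $\cN\subset\R^d$ is a connected finite union of segments and half-lines, the edges, which meet only at their endpoints, the vertices. The set of vertices is $\cV$, and $\deg O$ is the number of edges containing $O\in\cV$. Each edge $J$ is identified with an interval of $\R$, and $J^\circ=J\setminus\cV$. The junction with $N$ edges is $\cG=\bigcup_{i=1}^N J_i\subset\R^N$, where $J_i$ is the $i$-th nonnegative half-axis.

\paragraph{Trajectories}
Let $y\in C([0,T];\cN)$. A \emph{stay} of $y$ at $O\in\cV$ is a connected component $[a,b]$ of $\{t: y(t)=O\}$, possibly with $a=b$. An \emph{excursion} is the restriction of $y$ to the closure of a connected component of $\{t:y(t)\notin\cV\}$. We write $\cF_t$ for the $\sigma$-algebra generated by $y(s)$, $s\le t$. Since trajectories are continuous, $\cF_t$ is generated by $\bigcup_{s<t}\cF_s$ when $t>0$.

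\paragraph{Other notation}
Sets of trajectories carry the uniform topology, and sets of measures carry the weak topology. The space $\cP_1(\cN)$ of probability measures with finite first moment carries the Kantorovich--Rubinstein distance $d_1$. For a function $f$ on $[0,T]$, we set $\Var^+f=\sup\sum_k(f(t_{k+1})-f(t_k))^+$, where the supremum is over all subdivisions of $[0,T]$.

\section{The equilibria that generate a given mild solution}\label{sec:setting}

\subsection{Setting and assumptions}

\paragraph{The costs}
Fix $T>0$, $p>1$ and a compactly supported probability measure $m_0$ on $\cN$. Each edge $J_i$ has a running cost $L_i[m](x,a)$, where $a$ is the velocity, and a terminal cost $G_i[m](x)$. Each vertex $O$ has specific costs $L_{*O}[m]$ and $G_{*O}[m]$. We always make the standing assumptions of \cite{AMT}, including the one called $[H_{MFG,1}]$ there:
\begin{description}
\item{[H]} The map $m\mapsto L_i[m]$ is continuous from $\cP_1(\cN)$ to $C^1(J_i\times\R)$, for the $C^1$ convergence on compact sets. For some $C_0>0$, $L_i[m]$ is strictly convex in $a$, $L_i[m]\ge C_0(|a|^p-1)$ and $L_{*O}[m]\ge-C_0$. For $x$ in any bounded set, there are a constant $c$ and a modulus $\omega$ such that
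\begin{gather*}
|\partial_xL_i[m]|\le c(1+|a|^p),\qquad |\partial_aL_i[m]|\le c(1+|a|^{p-1}),\\
|L_i[m]-L_i[m']|\le(1+|a|^p)\,\omega(d_1(m,m')).
\end{gather*}
The maps $G_i:\cP_1(\cN)\to C_b(J_i)$ and $L_{*O},G_{*O}:\cP_1(\cN)\to\R$ are bounded and continuous.
\end{description}
The running cost $L[m]$ is $L_i[m]$ in $J_i^\circ$. At a vertex $O$, it is the minimum of $L_{*O}[m]$ and of the numbers $L_i[m](O,0)$, $J_i\ni O$. The terminal cost $G[m]$ is defined in the same way.

\paragraph{Relaxed equilibria}
Let $\mu$ be a probability measure on a set of trajectories which is bounded in $W^{1,p}$. Let $m(t)$ be the law of $y(t)$ under $\mu$, and suppose that $m(0)=m_0$. Then $\mu$ is a \emph{relaxed equilibrium} if each $y\in\supp\,\mu$ minimizes
\[
\int_0^TL[m(t)](y(t),y'(t))\,dt+G[m(T)](y(T))
\]
among the $W^{1,p}$ trajectories starting from $y(0)$. The \emph{mild solution} generated by $\mu$ is the pair $(u,m)$, where $u$ is the value function of this control problem. Relaxed equilibria exist, see \cite[Theorems 3.2 and 4.4]{AMT}.

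Until the end of Section \ref{sec:entropy}, we fix a relaxed equilibrium $\mu$, and we let $\Omega$ be the set of all the optimal trajectories starting at time $0$ from $\supp\,m_0$. By \cite[Propositions 2.7 and 2.14, Remark 2.8, Theorem 4.1]{AMT}, the set $\Omega$ is bounded in $W^{1,p}$, is compact in $C([0,T];\cN)$, and has the following property:
\begin{description}
\item{[S]} If $y,z\in\Omega$ and $y(t)=z(t)$, then the trajectory equal to $y$ on $[0,t]$ and to $z$ on $[t,T]$ belongs to $\Omega$.
\end{description}
Let $\cE$ be the set of the probability measures on $\Omega$ under which $y(t)$ has law $m(t)$ for every $t$. It is compact and metrizable. Its elements are exactly the relaxed equilibria that generate $(u,m)$.

\paragraph{Fluxes}
Let $J$ be an edge of length $l\in(0,\infty]$ containing $O\in\cV$, and let $\xi$ be the arclength on $J$ measured from $O$. Set
\[
W_t(y)=\int_0^t\one_{y(s)\in J^\circ}\,\frac{d}{ds}\xi(y(s))\,ds,\qquad
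\Theta_t(y)=\Bigl(1-\frac{\xi(y(t))}{l}\Bigr)\one_{y(t)\in J^\circ}+\frac{W_t(y)}{l},
\]
with $1/\infty=0$. The chain rule shows that
\begin{equation}\label{eq:theta}
\begin{array}{l}
\Theta_t(y)\hbox{ is constant on any time interval where $y$ avoids $O$,}\\[2pt]
\Theta_t(y)-\one_{y(t)\in J^\circ}\hbox{ is constant on any time interval where $y$ avoids }\cV\setminus\{O\}.
\end{array}
\end{equation}
The \emph{cumulative flux} from $O$ into $J$ and the \emph{total outflow} of $O$ are
\begin{equation}\label{eq:flux}
f_{O,J}(t)=\int\Theta_t\,d\mu,\qquad \Phi_O=\sum_{J\ni O}\Var^+f_{O,J}\in[0,\infty].
\end{equation}
On a junction, $f_{0,J_i}(t)=m(t)(J_i^\circ)$, and its derivative is the distribution $q_i$ of \cite[Theorem 3.9]{AMT}.

If $l<\infty$, then $W_t$ is continuous on $\Omega$. Indeed, extended by $0$ outside $J$, $\xi$ is a continuous map from $\cN$ to $\R/l\mathbb Z$, and $W_t(y)$ is the increment on $[0,t]$ of a continuous lift of $\xi\circ y$.

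\subsection{Equilibria without crossings}

We say that $y$ and $z$ \emph{cross between $s$ and $t$} if they both remain in the same open edge $J^\circ$ during $[s,t]$ and $(y(s)-z(s))(y(t)-z(t))<0$.

\begin{lemma}\label{lem:uncross}
There exists $\mu^*\in\cE$, with the same cumulative fluxes as $\mu$, such that no two trajectories of $\supp\,\mu^*$ cross.
\end{lemma}

\begin{proof}
For each $n$, choose $n$ trajectories in $\Omega$, in such a way that their empirical measures converge to $\mu$. By [S], when two of them meet, we may exchange their continuations. Set $t_k=kT/n$. We claim that, after finitely many exchanges, no two trajectories cross between two grid times.

Suppose that this holds for the grid times up to $t_k$. Fix an edge $J$ and consider the trajectories that remain in $J^\circ$ during $[t_k,t_{k+1}]$. With each of them, associate the word $(y(t_k),y(t_{k-1}),\dots,y(t_j))$, where $j$ is the least index such that $y$ remains in $J^\circ$ during $[t_j,t_k]$. List them in the lexicographic order of their words, a prefix coming before its extensions. If $y$ precedes $z$, then $y(t_k)\le z(t_k)$. If in addition $y(t_{k+1})>z(t_{k+1})$, they meet in $[t_k,t_{k+1})$. An exchange at that time transposes their positions at $t_{k+1}$, keeps them in $J^\circ$ during $[t_k,t_{k+1}]$, and changes nothing on $[0,t_k]$. Hence finitely many exchanges make the positions at $t_{k+1}$ nondecreasing along the list. Do this in every edge.

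Now let $y,z$ remain in $J^\circ$ during $[t_j,t_{k+1}]$, with $j\le k$ and $y(t_j)<z(t_j)$. By the induction hypothesis, $y(t_i)\le z(t_i)$ for $j\le i\le k$. Thus $y$ precedes $z$, and $y(t_{k+1})\le z(t_{k+1})$. This proves the claim.

Let $\mu^*$ be a limit point of the modified empirical measures. Exchanges alter neither the empirical law of $y(t)$ nor the empirical mean of $W_t$. Hence $\mu^*$ belongs to $\cE$ and has the same fluxes as $\mu$. Each element of $\supp\,\mu^*$ is a limit of modified trajectories, and a crossing persists under small perturbations of $y,z,s,t$. So there is no crossing in $\supp\,\mu^*$.
\end{proof}

\section{Markov equilibria}\label{sec:markov}

\subsection{Existence of a Markov equilibrium}

For $s\in[0,T]$, the time of the next visit to a vertex is
\[
\tau_s(y)=\min\bigl(\{t\in[s,T]:y(t)\in\cV\}\cup\{T\}\bigr).
\]
Let $\sigma$ be either a deterministic time or one of the times $\tau_s$. The \emph{state}, the \emph{past} and the \emph{future} at $\sigma$ are respectively
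\[
Z=(\sigma,y(\sigma)),\qquad y^-=y(\cdot\wedge\sigma),\qquad y^+=y(\cdot\vee\sigma).
\]
For $y\in\Omega$, all three range in compact metric spaces, and $Z$ is a Borel function of $y^-$.

\begin{definition}
A probability measure on $\Omega$ is \emph{Markov at $\sigma$} if $y^-$ and $y^+$ are conditionally independent given $Z$.
\end{definition}

\begin{theorem}\label{th:markov}
Under assumption [H], every mild solution is generated by a relaxed equilibrium $\lambda$ with the following properties.
\begin{itemize}
\item[(i)] $\lambda$ is Markov at every $t\in[0,T]$.
\item[(ii)] There is a Borel family of probability measures $(P_{t,O})_{t\in[0,T],\,O\in\cV}$ such that, for every $s\in[0,T)$, on the event $\{s<\tau_s<T\}$, the conditional law of the future at $\tau_s$ given the past at $\tau_s$ is $P_{\tau_s,y(\tau_s)}$.
\end{itemize}
\end{theorem}

\begin{remark}
Point (ii) does not follow from (i). If two streams without atoms pass simultaneously through a vertex of degree four, each going straight on, then (i) holds, although the agents must remember where they came from. We do not claim that $\lambda$ is unique, or that it is Markov at arbitrary stopping times.
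\end{remark}

The proof is given in Section \ref{sec:proof}, after two preliminary steps.

\subsection{A selection principle}

\begin{lemma}\label{lem:sep}
Let $A,B,C$ be compact metric spaces and let $k$ be a Borel probability kernel from $B$ to $C$. Let $\pi_n\to\pi$ be probability measures on $A\times B$, all with the same marginal $\nu$ on $B$. Then $\pi_n(da,db)\,k(b,dc)$ converges to $\pi(da,db)\,k(b,dc)$.
\end{lemma}

\begin{proof}
It suffices to use test functions $F(a,b)G(c)$ with $F,G$ continuous. Replace $b\mapsto\int G\,dk(b,\cdot)$ by a continuous function which is $\epsilon$-close to it in $L^1(\nu)$. The error is at most $\epsilon\|F\|_\infty$, uniformly in $n$.
\end{proof}

In this subsection, either $\sigma_s=s$ for all $s$, or $\sigma_s=\tau_s$ for all $s$, and $Z_s$ is the state at $\sigma_s$. In both cases, if $r\le s$, then $\sigma_r\le\sigma_s$, and $\sigma_s$ is determined by $Z_r$ and the future at $\sigma_r$.

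Suppose that $Z_s$ has the same law under $\lambda$ and $\lambda'$. Draw the past at $\sigma_s$ according to $\lambda$, and then the future according to $\lambda'(\,\cdot\,|Z_s)$. The law of the resulting trajectory is denoted by $\lambda*_s\lambda'$. It is carried by $\Omega$ because of [S], and it is Markov at $\sigma_s$.

\begin{proposition}\label{prop:select}
Let $D\subset[0,T]$ be countable and let $\cK$ be a nonempty compact set of probability measures on $\Omega$. Assume that, for every $s\in D$,
\begin{itemize}
\item[(a)] the law of $Z_s$ is the same for all $\lambda\in\cK$,
\item[(b)] the law of $(y,\sigma_s(y))$ depends continuously on $\lambda\in\cK$,
\item[(c)] $\lambda*_s\lambda'\in\cK$ whenever $\lambda,\lambda'\in\cK$.
\end{itemize}
Then some $\lambda\in\cK$ is Markov at $\sigma_s$ for every $s\in D$.
\end{proposition}

\begin{proof}
The triple $(y^-,Z_s,y^+)$ is a continuous function of $(y,\sigma_s)$, and conversely $y=y^-+y^+-y(\sigma_s)$ is a continuous function of the triple. By (a), (b) and Lemma \ref{lem:sep}, the operation $*_s$ is therefore continuous on $\cK$ in each variable separately.

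Next, if $\lambda,\lambda'\in\cK$ are both Markov at $\sigma_s$, then so is $\lambda*_r\lambda'$ for every $r\in D$. Indeed, if $r\le s$, the conditional law of the future at $\sigma_s$ given the past is $\lambda'(\,\cdot\,|Z_s)$. If $r>s$, this future is obtained by following $\lambda(\,\cdot\,|Z_s)$ until $\sigma_r$ and then $\lambda'(\,\cdot\,|Z_r)$, so its conditional law again depends only on $Z_s$.

By Zorn's lemma and compactness, there is a minimal nonempty compact set $A\subset\cK$ which is stable under all the operations $*_r$, $r\in D$. Fix $s\in D$, and let $A_s$ be the set of the elements of $A$ that are Markov at $\sigma_s$. It contains $\lambda*_s\lambda$ for any $\lambda\in A$, and we have just seen that it is stable. Passing to the limit in one variable and then in the other, we find that its closure is stable. By minimality, $A_s$ is dense in $A$.

Let $F$ be a continuous function of the future at $\sigma_s$, and set
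\[
\phi(\lambda)=\int\E_\lambda[F\,|\,Z_s]^2\,d\lambda,\qquad
\psi(\lambda)=\int\E_\lambda[F\,|\,y^-,Z_s]^2\,d\lambda .
\]
These are the suprema of $\int(2FG-G^2)\,d\lambda$ over the continuous functions $G$ of $Z_s$ and of $(y^-,Z_s)$, respectively. By (b), they are lower semicontinuous on the compact metric space $A$, so their common continuity points form a residual set. Since $\phi=\psi$ on the dense set $A_s$, we have $\phi(\lambda)=\psi(\lambda)$ at each such point. This means that the two conditional expectations coincide. We conclude by Baire's theorem, letting $s$ range over $D$ and $F$ over a countable dense set.
\end{proof}

\subsection{From countably many times to all times}

Proposition \ref{prop:select} does not use the geometry of $\cN$. On the other hand, a law which is Markov at a dense set of times need not be Markov. We now choose $D$ and $\cK$ so that this implication holds.

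\paragraph{The set $D$}
Let $\mathcal A$ be the set of the triples $(t,x,m(t)(\{x\}))$ such that $m(t)(\{x\})>0$, and let $\mathcal A_0$ be a countable dense subset of $\mathcal A$. Call a point of $\mathcal A$ \emph{initial} if it is not a limit of points of $\mathcal A$ with strictly smaller times. The time of an initial point is the least time in $\mathcal A\cap U$ for some $U$ in a fixed countable basis of open sets, so there are only countably many such times. Let $D$ consist of these times, the times of the points of $\mathcal A_0$, the rational numbers in $[0,T]$, and $T$. By construction, if $t\notin D$ and $x$ is an atom of $m(t)$, there exist $r_n\in D$ and $x_n\in\cN$ such that
\begin{equation}\label{eq:atoms}
r_n\uparrow t,\qquad x_n\to x,\qquad m(r_n)(\{x_n\})\to m(t)(\{x\}).
\end{equation}

\paragraph{Order preserving laws}
An interval $I\subset J^\circ$ is \emph{$(s,t)$-free} if every $y\in\Omega$ with $y(s)\in I$ remains in $J^\circ$ during $[s,t]$. We call $\lambda\in\cE$ \emph{order preserving} if, for all $s<t$ in $D$, every $(s,t)$-free interval $I\subset J^\circ$ and every bounded nondecreasing function $\varphi$ on $J$, the function
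\[
x\mapsto\E_\lambda[\varphi(y(t))\,|\,y(s)=x]
\]
coincides $m(s)$-almost everywhere on $I$ with a nondecreasing function.

\begin{lemma}\label{lem:step1}
Some order preserving $\lambda_1\in\cE$ is Markov at every time of $D$.
\end{lemma}

\begin{proof}
We apply Proposition \ref{prop:select} with $\sigma_s=s$ to the set $\cK_1$ of the order preserving elements of $\cE$. Conditions (a) and (b) are clear, and $\mu^*\in\cK_1$.

Let $\lambda^n\in\cK_1$ converge to $\lambda$. Since the marginals are fixed, approximation by continuous functions shows that $\int h(y(s))\varphi(y(t))\,d\lambda^n$ converges to $\int h(y(s))\varphi(y(t))\,d\lambda$ for all bounded Borel $h$ and $\varphi$. Helly's selection theorem, applied to the nondecreasing conditional expectations, then gives $\lambda\in\cK_1$. Hence $\cK_1$ is compact.

To check (c), let $\lambda,\lambda'\in\cK_1$, $r\in D$, and take $s,t,I,\varphi$ as in the definition. If $r\notin(s,t)$, the law of $(y(s),y(t))$ under $\lambda*_r\lambda'$ is its law under $\lambda$ or under $\lambda'$. Suppose that $s<r<t$, and let $I'\subset J^\circ$ be the convex hull of $\{y(r):y\in\Omega,\ y(s)\in I\}$. This interval is $(r,t)$-free. Indeed, let $z\in\Omega$ satisfy $y_1(r)\le z(r)\le y_2(r)$, where $y_1,y_2\in\Omega$ are in $I$ at time $s$. To reach a vertex during $[r,t]$, $z$ would first have to meet $y_1$ or $y_2$, and [S] would contradict the fact that $I$ is free. Thus $\E_{\lambda'}[\varphi(y(t))\,|\,y(r)=\cdot\,]$ agrees almost everywhere on $I'$ with a bounded nondecreasing function $\tilde\varphi$, which we extend monotonically to $J$. For $x\in I$, the conditional expectation under $\lambda*_r\lambda'$ is $\E_\lambda[\tilde\varphi(y(r))\,|\,y(s)=x]$, which is nondecreasing.
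\end{proof}

\begin{lemma}\label{lem:alltimes}
If $\lambda\in\cE$ is order preserving and Markov at every time of $D$, then it is Markov at every $t\in[0,T]$.
\end{lemma}

\begin{proof}
Fix $t\notin D$. Let $F$ be a bounded Borel function of the restriction of $y$ to $[t_1,T]$, where $t_1>t$. By the continuity of the trajectories, it suffices to show that $M=\E_\lambda[F\,|\,\cF_t]$ is almost surely a function of $y(t)$. For any sequence $r_n\uparrow t$ in $D$, martingale convergence gives
\begin{equation}\label{eq:mart}
M=\lim_n\E_\lambda[F\,|\,y(r_n)]\qquad\hbox{almost surely and in }L^1 .
\end{equation}

\emph{Step 1: atoms.} Let $x$ be an atom of $m(t)$, and take $r_n,x_n$ as in \eqref{eq:atoms}. Set $B=\{y(t)=x\}$ and $B_n=\{y(r_n)=x_n\}$. Since $\limsup B_n\subset B$ and $\lambda(B_n)\to\lambda(B)$, we have $\lambda(B_n\triangle B)\to0$. The $n$-th term in \eqref{eq:mart} is constant on $B_n$. Hence $M$ is almost surely constant on $B$.

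\emph{Step 2: the interior of the edges.} Let $I$ be an open interval with compact closure in $J^\circ$. By equicontinuity, there is $\delta>0$ such that $I$ is $(r,r')$-free whenever $0<r'-r<2\delta$. Fix $t'\in D$ with $t<t'<\min(t_1,t+\delta)$, and a sequence $r_n\uparrow t$ in $D\cap(t-\delta,t)$.

Let $\varphi$ be bounded and nondecreasing on $J$ and zero elsewhere, and set $M^\varphi=\E_\lambda[\varphi(y(t'))\,|\,\cF_t]$. As in \eqref{eq:mart}, $M^\varphi=\lim g_n(y(r_n))$ outside a null set, where $g_n$ is nondecreasing on $I$. If $y,z$ lie outside this null set and $y(t)<z(t)$ are both in $I$, then $y(r_n)<z(r_n)$ are both in $I$ for large $n$, so that $M^\varphi(y)\le M^\varphi(z)$. It follows that, on $\{y(t)\in I\}$, $M^\varphi$ is a monotone function of $y(t)$, except for countably many values of $y(t)$. Each exceptional value either has probability zero or is covered by Step 1. Thus $\one_{y(t)\in I}M^\varphi$ is almost surely a function of $y(t)$.

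Since $y(t')\in J$ when $y(t)\in I$, a monotone class argument extends this conclusion to all bounded Borel functions $\varphi$ on $\cN$. By the Markov property at $t'$, we have $M=M^\varphi$ for $\varphi=\E_\lambda[F\,|\,y(t')=\cdot\,]$.

Countably many intervals $I$ cover $\cN\setminus\cV$, and each vertex is either an atom of $m(t)$ or a null set. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:markov}}\label{sec:proof}

We keep the motion of $\lambda_1$ inside the edges and apply the selection principle again, now with $\sigma_s=\tau_s$. For $s\in D$, let
\[
w_s(y)=\bigl(\tau_s,\ y((\cdot\vee s)\wedge\tau_s)\bigr)
\]
be the piece of $y$ between $s$ and $\tau_s$, and let $k_s(x,\cdot)$ be its law under $\lambda_1$ given $y(s)=x$. Let $\cK_2$ be the set of the $\lambda\in\cE$ under which, for every $s\in D$, the conditional law of $w_s$ given $\cF_s$ is $k_s(y(s),\cdot)$. It contains $\lambda_1$. The law of $w_s$ is the same for all $\lambda\in\cK_2$, which gives condition (a).

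\emph{Step 1: compactness and condition (b).} Let $\lambda^n\in\cK_2$ converge to $\lambda$, and fix $s\in D$. Consider a limit point of the laws of $(y,w_s(y))$ under $\lambda^n$, and denote its variables by $(y,(\sigma,w))$. The closed relation $w=y((\cdot\vee s)\wedge\sigma)$ holds almost surely. The law of $(\sigma,w)$ is the fixed law of $w_s$, so $\sigma=\tau_s(w)$ almost surely. These two facts give $(\sigma,w)=w_s(y)$. Hence the law of $(y,w_s)$ under $\lambda^n$ converges to its law under $\lambda$. By Lemma \ref{lem:sep}, the joint law of $y(\cdot\wedge s)$ and $w_s$ is still given by the kernel $k_s$ in the limit. Thus $\lambda\in\cK_2$, and (b) holds.

\emph{Step 2: condition (c).} Let $\lambda,\lambda'\in\cK_2$, $r\in D$ and $\lambda''=\lambda*_r\lambda'$. For $t\le r$, the law of $y(t)$ under $\lambda''$ is $m(t)$. For $t>r$, it is
\[
\lambda(y(t)\in\cdot\,,\ \tau_r\ge t)+\lambda'(y(t)\in\cdot\,,\ \tau_r<t).
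\]
The first term depends only on the law of $w_r$, so $\lambda$ may be replaced there by $\lambda'$. Hence $\lambda''\in\cE$.

Now let $s\in D$. The event $\{\tau_r\ge s\}$ belongs to $\cF_s$. On this event $\tau_s\le\tau_r$, so $y(\cdot\wedge s)$ and $w_s$ are determined by the past at $\tau_r$, which is drawn according to $\lambda$. On the complementary event, the conditional law of $w_s$ given $\cF_s$ is its conditional law under $\lambda'$ given $Z_r$ and the trajectory on $[\tau_r,s]$. In both cases we obtain $k_s(y(s),\cdot)$. Therefore $\lambda''\in\cK_2$.

\emph{Step 3: proof of (i).} By Proposition \ref{prop:select}, some $\lambda\in\cK_2$ is Markov at $\tau_s$ for all $s\in D$. Given $\cF_s$, the law of $w_s$ depends only on $y(s)$. Given $\cF_s$ and $w_s$, the law of the rest of the trajectory depends only on $Z_s$, which is a function of $w_s$. Hence $\lambda$ is Markov at each $s\in D$. If $I$ is $(s,t)$-free and $y(s)\in I$, then $y(t)$ is a function of $w_s$, so $\lambda$ is order preserving, like $\lambda_1$. Lemma \ref{lem:alltimes} yields (i).

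\emph{Step 4: proof of (ii).} For $s\in D$, let $\nu_s$ be the law of $Z_s$, and let $P^s_z$ be the conditional law of the future at $\tau_s$ given $Z_s=z$. If $s<s'$, the event $\{\tau_s\ge s'\}$ is determined by the past at $\tau_s$ and also by the past at $\tau_{s'}$, and $\tau_s=\tau_{s'}$ on it. For $s<s'$ in $D$, it follows that $P^s=P^{s'}$ holds $\nu_s$-almost everywhere on $[s',T]\times\cN$, a set which carries $\nu_{s'}$.

Enumerate $D=\{s_1,s_2,\dots\}$, and set $\nu=\sum_j2^{-j}\nu_{s_j}$ and $E_j=\{d\nu_{s_j}/d\nu>0\}$. We have shown that $P^{s_i}=P^{s_j}$ holds $\nu$-almost everywhere on $E_i\cap E_j$. Define $P=P^{s_j}$ on $E_j\setminus\bigcup_{i<j}E_i$, and let $P$ be any Borel kernel elsewhere. Then $P=P^s$ holds $\nu_s$-almost everywhere, which proves (ii) for $s\in D$. For an arbitrary $s$, the event $\{\tau_s>s\}$ is the union of the events $\{\tau_s\ge s'\}$ with $s'\in D$ and $s'>s$, and $\tau_s=\tau_{s'}$ on each of them. \qed

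\section{The amount of randomization}\label{sec:entropy}

\subsection{A bound in terms of the fluxes}

For $\lambda\in\cE$, let $\lambda_x$ be the conditional law given $y(0)=x$. This is the lottery used by the agent who starts from $x$. Set
\[
\cH(\lambda)=\int H(\lambda_x)\,m_0(dx),
\]
where $H$ is the Shannon entropy: $H(\sum_jp_j\delta_{y_j})=-\sum_jp_j\log p_j$ for distinct $y_j$, and $H=+\infty$ for measures that are not purely atomic. The equilibrium is \emph{pure} if $\cH(\lambda)=0$, that is, if the trajectory is a function of the initial position. If $\cH(\lambda)<\infty$, almost every agent chooses among countably many trajectories.

\begin{theorem}\label{th:entropy}
Assume [H], and suppose that $m_0$ has no atom. Let $\mu$ be a relaxed equilibrium such that $\Phi_O<\infty$ for every vertex $O$. Then the mild solution of $\mu$ is generated by a relaxed equilibrium $\lambda$ such that
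\begin{equation}\label{eq:bound}
\cH(\lambda)\le\sum_{O:\ \deg O\ge3}\Phi_O\,\log(\deg O-1).
\end{equation}
If moreover $m(t)(\{O\})>0$ for every $t\in(0,T)$ and every vertex $O$ of degree at least three, then $\lambda$ can be chosen pure.
\end{theorem}

Thus the Dirac masses that may form at the vertices reduce the need for randomization. The proof rests on two properties of the measure $\mu^*$ of Lemma \ref{lem:uncross}.

\begin{lemma}\label{lem:count}
Under $\mu^*$, the mean number of excursions that enter $J$ from $O$ is at most $\Var^+f_{O,J}$.
\end{lemma}

\begin{proof}
Write $f=f_{O,J}$. Let $s<t$ be so close that no trajectory of $\Omega$ visits two distinct vertices during $[s,t]$. Let $B$ be the set of the trajectories of $\supp\,\mu^*$ that visit $O$ during $[s,t]$. By \eqref{eq:theta}, for every $r\in[s,t]$,
\[
f(t)-f(r)=\mu^*(B\cap\{y(t)\in J^\circ\})-\mu^*(B\cap\{y(r)\in J^\circ\}).
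\]
We claim that $B\cap\{y(r)\in J^\circ\}$ is empty for some $r\in[s,t]$. Otherwise, the components of the sets $\{r\in[s,t]:y(r)\in J^\circ\}$, $y\in B$, are relatively open proper subintervals which cover $[s,t]$. A minimal finite subcover contains two overlapping intervals $U$ and $U'$, neither of which contains the other. Say that $U$ comes from $y$ and lies to the left of $U'$, which comes from $z$. Set $a=\inf U'$ and $b=\sup U$, so that $a<b$. Then $z(a)=O$, $y(a)\in J^\circ$, $y(b)=O$ and $z(b)\in J^\circ$, and both trajectories are in $J^\circ$ on $(a,b)$. So they cross, which is impossible.

Hence $\mu^*(B\cap\{y(t)\in J^\circ\})=f(t)-f(r)$ for some $r\in[s,t]$. Summing over a fine subdivision $(t_k)$, we find that the mean number of indices $k$ such that $y$ visits $O$ during $[t_k,t_{k+1}]$ and $y(t_{k+1})\in J^\circ$ is at most $\Var^+f$. As the mesh tends to $0$, the lower limit of this number of indices is at least the number of excursions in question. We conclude by Fatou's lemma.
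\end{proof}

\begin{lemma}\label{lem:except}
There are countable sets $X_0\subset\cN$ and $D_0\subset[0,T]$ such that, among all the excursions of the trajectories of $\supp\,\mu^*$,
\begin{itemize}
\item[(i)] at most one starts at time $0$ from a given point $x\notin X_0$,
\item[(ii)] at most one enters a given edge from a given vertex at a given time $t\notin D_0$,
\item[(iii)] if one of them lies in $J$ and ends at $O$ at time $t\notin D_0$, then none enters $J$ from $O$ at time $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Put the vertices in $X_0$. Two distinct excursions in the same edge, with the same starting time and point, differ at some rational time $r$ at which neither has ended. Label the starting data with $(r,\xi)$, where $\xi$ is a rational coordinate strictly between their positions at time $r$. Two points $x<x'$ of an open edge cannot have the same label, since the upper excursion from $x$ would cross the lower one from $x'$. Orient $J$ away from $O$. Two entry times $t<t'$ cannot have the same label, since the lower excursion entering at $t$ would cross the upper one entering at $t'$. This proves (i) and (ii).

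Fix $\epsilon>0$, and consider the times at which an excursion in $J$ ends at $O$ and another enters $J$ from $O$, both lasting longer than $\epsilon$. If $t<t'<t+\epsilon$ were two such times, the excursion entering at $t$ would cross the one ending at $t'$. So there are finitely many such times for each $\epsilon$, and (iii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:entropy}}

Since $m_0$ has no atom, $\mu^*$-almost every trajectory begins with an excursion that starts outside $\cV$. Let $\eta_0$ be the law of this first excursion. Let $\eta$ be the intensity of the excursions: $\eta(B)$ is the mean number, under $\mu^*$, of excursions in the set $B$. By Lemma \ref{lem:count}, $\eta$ is finite. Let $\pi_O$ be the intensity of the pairs $(a,b)$ such that $[a,b]$ is a stay at $O$, and let $\alpha_O,\beta_O$ be its marginals. Then
\begin{equation}\label{eq:balance}
\beta_O([0,T))\le\Phi_O,\qquad m(t)(\{O\})=\alpha_O([0,t])-\beta_O([0,t)).
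\end{equation}

\emph{Step 1: first in, first out.} Let $\hat\pi_O$ be the monotone coupling of $\alpha_O$ and $\beta_O$, that is, the image of the Lebesgue measure by the pair of their quantile functions. Since $\alpha_O([0,t])\ge\beta_O([0,t])$ for all $t$, it is carried by $\{a\le b\}$. Moreover,
\[
\hat\pi_O(a<t<b)=\bigl(\alpha_O([0,t))-\beta_O([0,t])\bigr)^+\le\pi_O(a<t<b).
\]
Hence, if $(a,b)\in\supp\,\hat\pi_O$ and $a<t<b$, some trajectory of $\Omega$ rests at $O$ in a neighborhood of $t$. By [S] and a finite covering, each compact subinterval of $(a,b)$ is contained in a stay at $O$ of a trajectory of $\Omega$. Since $\Omega$ is compact, the same is true of $[a,b]$.

\emph{Step 2: reassembling the trajectories.} Build a random trajectory as follows. Draw a first excursion according to $\eta_0$. Whenever an excursion ends at a vertex $O$ at time $a$, draw $b$ according to $\hat\pi_O(\,\cdot\,|a)$ and rest at $O$ until $b$. If $b<T$, draw the next excursion according to $\eta$ conditioned on starting from $O$ at time $b$. Stop when time $T$ is reached.

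The successive excursions form a chain with a sub-Markov kernel $Q$, and $\eta=\eta_0+\eta Q$. Thus
\[
\eta=\sum_{k<n}\eta_0Q^k+\eta Q^n,
\]
and $\eta Q^n$ decreases to a finite measure $\eta_\infty=\eta_\infty Q$. Let $h=e^{-s}$, where $s$ is the starting time of an excursion. Since $Qh<h$ and $\int Qh\,d\eta_\infty=\int h\,d\eta_\infty$, we have $\eta_\infty=0$. So the excursions of the chain have intensity $\eta$, and in particular the construction stops after finitely many steps almost surely.

Let $\hat\lambda$ be the law of the resulting trajectory. It is carried by $\Omega$, by [S] and Step 1. The law of $y(t)$ outside $\cV$ is determined by $\eta$, and its mass at $O$ is given by \eqref{eq:balance}. Hence $\hat\lambda\in\cE$.

\emph{Step 3: the choices before the first marked stay.} Let $D_1$ be a countable set, enumerated once and for all, which contains $D_0$, $T$, the rational times and the atoms of all the measures $\alpha_O,\beta_O$. Call a stay \emph{marked} if it meets $D_1$. If a stay at $O$ begins at $a\notin D_1$, its end $b$ is almost surely a function of $(a,O)$. So the pair $(a,O)$ determines whether the stay is marked. If $y$ has a marked stay and $[a,b]$ is the first one, let $\theta=a$ when $a\in D_1$, and otherwise let $\theta$ be the first element of $D_1\cap[a,b]$ in the enumeration. If there is no marked stay, let $\theta=T$.

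An unmarked stay is a single time $a\notin D_1$. By Lemma \ref{lem:except}(iii), the agent then leaves $O$ through one of the $\deg O-1$ edges other than the one she came from. By Lemma \ref{lem:except}(ii), this edge determines her next excursion. Her first excursion is determined by $x=y(0)$, since $m_0(X_0)=0$.

Therefore, given $x$, the time $\theta$ and the trajectory on $[0,\theta]$ are almost surely functions of the finite word $\mathbf w$ of the edges chosen at the unmarked stays before $\theta$. The possible words are leaves of a tree in which a node corresponding to a choice at $O$ has at most $\deg O-1$ children. Let $\kappa(\mathbf w)$ be the product of the numbers $(\deg O-1)^{-1}$ along $\mathbf w$. Then $\sum_{\mathbf w}\kappa(\mathbf w)\le1$, and Gibbs' inequality bounds the entropy of $\mathbf w$ given $x$ by $\E_{\hat\lambda}[-\log\kappa(\mathbf w)\,|\,x]$. By \eqref{eq:balance}, the mean number of unmarked stays at $O$ is at most $\Phi_O$. So the integral of this entropy with respect to $m_0$ is at most the right-hand side of \eqref{eq:bound}.

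\emph{Step 4: removing the later choices.} For each of the countably many pairs $(t,O)\in D_1\times\cV$ with $t<T$, consider the event $B_{t,O}=\{\theta=t,\ y(t)=O\}$. The law of $y(0)$ on $B_{t,O}$ is dominated by $m_0$, so it has no atom. Hence some Borel map $R_{t,O}$ transports it to the law of $y|_{[t,T]}$ on $B_{t,O}$. On this event, replace $y|_{[t,T]}$ by $R_{t,O}(y(0))$. No time marginal changes, and the new trajectory belongs to $\Omega$ by [S]. Its law $\lambda$ thus belongs to $\cE$. The new trajectory is a function of $x$ and $\mathbf w$, so \eqref{eq:bound} follows from Step 3.

Finally, at an unmarked stay, $a=b$ is a quantile of $\alpha_O$ and of $\beta_O$ at the same level, and is an atom of neither. Hence $\alpha_O([0,a])=\beta_O([0,a))$, that is, $m(a)(\{O\})=0$. Under the last assumption of the theorem, there is thus no unmarked stay at a vertex of degree at least three, and $\cH(\lambda)=0$. \qed

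\begin{remark}
The equilibria of Theorems \ref{th:markov} and \ref{th:entropy} cannot be required to coincide when a Dirac mass forms and has to split. Indeed, under a law which is both Markov and pure, the agents in an atom of $m(t)$ all have the same future.
\end{remark}

\section{Optimality of the bound on junctions}\label{sec:example}

\begin{theorem}\label{th:example}
Let $\cG$ be the junction with $N\ge3$ edges, and let $T=2$ and $p=2$. For each $n\in\{1,2,\dots,\infty\}$, there is a game on $\cG$ satisfying [H], with zero terminal cost, running costs of class $C^\infty$ in $(x,a)$ on each edge and an initial distribution with a smooth density, which has exactly one relaxed equilibrium $\mu$. Moreover:
\begin{itemize}
\item[(i)] if $n<\infty$, then $\frac12\max(1,\lfloor n/N\rfloor)\le\Phi_0<\infty$ and $\cH(\mu)=\Phi_0\log(N-1)$;
\item[(ii)] if $n=\infty$, then $\mu_x$ has no atom for $x$ in a set of $m_0$-measure $1/2$, and none of the fluxes $q_i$ is a measure on $(0,T)$.
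\end{itemize}
\end{theorem}

\begin{proof}
We first describe a motion in which the edges act as conveyor belts, and then build a game that enforces it. The running cost is a Lagrangian of Ma\~n\'e's type \cite{M}, and uniqueness comes from the monotonicity argument of Lasry and Lions \cite{LL}. The costs are not allowed to depend explicitly on time, so half of the population will serve as a clock.

\emph{Step 1: the motion.} Set $t_k=k/(k+1)$. For each integer $k$ with $1\le k\le n$, \emph{stage $k$} is the interval $[t_{k-1},t_k]$, and $i_k\in\{1,\dots,N\}$ is congruent to $k$ modulo $N$. Fix $\phi\in C^\infty(\R)$ which is positive on $(0,1)$, vanishes elsewhere and has integral $1$. Let $\phi_k$ be its affine rescaling to stage $k$, again with integral $1$. During stage $k$, set
\[
v_{i_k}=-2^{N-k}\phi_k,\qquad v_i=2^{-k}\phi_k\quad\hbox{for }i\ne i_k,
\]
and set $v_i=0$ outside the stages. Since $\|\phi_k^{(j)}\|_\infty=O(k^{2j+2})$, the functions $v_i$ are smooth on $\R$, even when $n=\infty$.

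The \emph{active} agents have total mass $1/2$, and start with a smooth density compactly supported in the interval $(0,1)$ of $J_1$. In $J_i^\circ$, they move with velocity $v_i$. On reaching the vertex during stage $k$, an agent immediately enters one of the $N-1$ edges other than $J_{i_k}$, chosen uniformly and independently of her past.

The active agents remain at distance less than $1$ from the vertex. Stage $k$ empties $J_{i_k}$ of its active agents. This is clear for $k\le N$. For $k>N$, it follows by induction, since the agents in $J_{i_k}$ entered after stage $k-N$ and are therefore at distance less than $\sum_{j>k-N}2^{-j}=2^{N-k}$. In particular, every active agent passes through the vertex at least once in any $N$ consecutive stages. If $n=\infty$, the same estimate shows that all the active agents tend to the vertex as $t\uparrow1$, and we let them rest there afterwards. By induction on the stages, their distribution has no atom at any time $t<1$.

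The \emph{clock} agents have total mass $1/2$, start with a smooth density supported in the interval $[R,R+1]$ of $J_1$, and move outwards at unit speed. The number $R$ is chosen below. Let $\bar\mu$ be the law of the whole population, $\bar m(t)$ its marginals, and $m_0=\bar m(0)$. Extend $\bar m$ to $\R$ by its values at $0$ and $T$. It is Lipschitz continuous for $d_1$.

\emph{Step 2: the game.} Let $\zeta:\R_+\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. With the Euclidean norm of $\R^N$, set
\[
b_i(x,t)=\zeta(|x|)v_i(t)+1-\zeta(|x|),\qquad K(x,z)=\zeta(|x|)\,\zeta(|z|)\,e^{-|x-z|^2}.
\]
Let $\vartheta(m)=\int\chi\,dm$, where $\chi\in C_c^\infty(J_1^\circ)$ is chosen below, and define
\begin{gather*}
F[m](x)=\int K(x,z)\,\bigl(m-\bar m(\vartheta(m))\bigr)(dz),\\
L_i[m](x,a)=\bigl(a-b_i(x,\vartheta(m))\bigr)^2+F[m](x),\qquad L_{*0}[m]=F[m](0).
\end{gather*}
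These costs are smooth in $(x,a)$. They satisfy [H] after the addition of a common constant, which has no effect on the equilibria and which we omit.

Since $|F|\le1$, comparison with a constant trajectory shows that, whatever the flow of measures, an optimal trajectory has length at most some $R_0$ which depends on neither $R$ nor $\chi$. Take $R=2R_0+4$. Take $\chi$ equal to $0$ on $[0,R_0+1]$ and to $2(x-\bar x)$ on $[R-R_0,R+R_0+1]$, where $\bar x$ is the mean initial position of the clock agents.

Let $\mu$ be any relaxed equilibrium, with marginals $m(t)$. The clock agents remain in $[R-R_0,R+R_0+1]$, where the cost is $(a-1)^2$, so they move at unit speed. The active agents remain where $\chi=0$. Hence $\vartheta(m(t))=t$. Set
\[
c(y)=\sum_i\int_0^T\one_{y(t)\in J_i^\circ}\,\bigl(y'(t)-b_i(y(t),t)\bigr)^2\,dt .
\]
The cost of $y$ is $c(y)+\int_0^TF[m(t)](y(t))\,dt$, and $c=0$ holds $\bar\mu$-almost everywhere. The trajectories of $\mu$ are optimal, and $\mu$ and $\bar\mu$ have the same initial law. Comparing the mean costs, we obtain
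\[
\int c\,d\mu+\int_0^T\!\!\iint K(x,z)\,(m(t)-\bar m(t))(dx)\,(m(t)-\bar m(t))(dz)\,dt\le0 .
\]
The Gaussian kernel is strictly positive definite on signed measures. Therefore $c=0$ holds $\mu$-almost everywhere, and $\zeta m(t)=\zeta\bar m(t)$ for almost every $t$, hence for every $t$ by continuity. This locates all the active mass, so $m=\bar m$.

\emph{Step 3: uniqueness of the equilibrium.} Under $\mu$, the active agents move with velocity $v_i$ in $J_i^\circ$. Almost surely they are not at the vertex at any rational time $t<1$, so they do not wait there. During stage $k$, an agent in $J_i^\circ$ with $i\neq i_k$ is translated by $2^{-k}$, and ends at distance greater than $2^{-k}$ from the vertex. An agent who begins this stage at distance $x$ in $J_{i_k}$ reaches the vertex, cannot reenter $J_{i_k}$, and ends in another edge at distance
\[
2^{-k}\bigl(1-2^{k-N}x\bigr)\in(0,2^{-k}).
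\]
Hence $y(t_k)$ determines $y$ on $[t_{k-1},t_k]$ and, by induction, on $[0,t_k]$. The law of $y|_{[0,t_k]}$ is thus the image of $\bar m(t_k)$ by the same map under $\mu$ and under $\bar\mu$. After the stages, the active agents do not move. It follows that $\mu=\bar\mu$. Since an equilibrium exists, $\bar\mu$ is the unique one.

\emph{Step 4: the entropy and the fluxes.} Let $n<\infty$, and let $\rho(y)$ be the number of passages of $y$ through the vertex. Given the initial position, each possible trajectory has probability $(N-1)^{-\rho(y)}$. Hence
\[
\cH(\bar\mu)=\log(N-1)\int\rho\,d\bar\mu .
\]
Each function $f_{0,J_i}(t)=\bar m(t)(J_i^\circ)$ is continuous and monotone during each stage, and the increases during a stage add up to the mass that passes through the vertex. Hence $\Phi_0=\int\rho\,d\bar\mu$. Since $\max(1,\lfloor n/N\rfloor)\le\rho\le n$ for the active agents, (i) follows.

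If $n=\infty$, each active agent makes infinitely many independent uniform choices among $N-1\ge2$ edges, so her lottery has no atom. Let $k>N$. At her first passage after stage $k-N$, which occurs before stage $k$, she chooses $J_{i_k}$ with probability $1/(N-1)$, and then remains there until stage $k$. Thus $f_{0,J_{i_k}}$ decreases continuously by at least $1/(2(N-1))$ during stage $k$. Each $f_{0,J_i}$ therefore has infinite essential variation near the interior time $t=1$, and $q_i$ is not a measure.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AMMT} Y. Achdou, P. Mannucci, C. Marchi and N. Tchou, \emph{First order mean field games on networks}, arXiv:2207.10908.

\bibitem{AMT} Y. Achdou, C. Marchi and N. Tchou, \emph{Deterministic mean field games on networks and related optimal control problems}, arXiv preprint, November 2025.

\bibitem{BJ1} C. Boubel and N. Juillet, \emph{The Markov-quantile process attached to a family of marginals}, J. \'Ec. polytech. Math., 9 (2022), pp.~1--62.

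\bibitem{BJ2} C. Boubel and N. Juillet, \emph{On absolutely continuous curves in the Wasserstein space over $\R$ and their representation by an optimal Markov process}, arXiv preprint, 2021.

\bibitem{CDT} F. Camilli, R. De Maio and A. Tosin, \emph{Transport of measures on networks}, Netw. Heterog. Media, 12 (2017), pp.~191--215.

\bibitem{CC} P. Cannarsa and R. Capuani, \emph{Existence and uniqueness for mean field games with state constraints}, in PDE Models for Multi-Agent Phenomena, Springer INdAM Ser. 28, 2018, pp.~49--71.

\bibitem{C} P. Cardaliaguet, \emph{Notes on mean field games}, lecture notes, 2013.

\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz, \emph{Elimination of randomization in certain statistical decision procedures and zero-sum two-person games}, Ann. Math. Statist., 22 (1951), pp.~1--21.

\bibitem{E} R. Ellis, \emph{Distal transformation groups}, Pacific J. Math., 8 (1958), pp.~401--405.

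\bibitem{FF} L. R. Ford and D. R. Fulkerson, \emph{Flows in Networks}, Princeton University Press, 1962.

\bibitem{Ke} H. G. Kellerer, \emph{Markov-Komposition und eine Anwendung auf Martingale}, Math. Ann., 198 (1972), pp.~99--122.

\bibitem{Kr} N. V. Krylov, \emph{On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes}, Math. USSR Izv., 7 (1973), pp.~691--709.

\bibitem{L} D. Lacker, \emph{Mean field games via controlled martingale problems: existence of Markovian equilibria}, Stochastic Process. Appl., 125 (2015), pp.~2856--2894.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{M} R. Ma\~n\'e, \emph{On the minimizing measures of Lagrangian dynamical systems}, Nonlinearity, 5 (1992), pp.~623--638.

\bibitem{RSY} K. P. Rath, Y. Sun and S. Yamashige, \emph{The nonexistence of symmetric equilibria in anonymous games with compact action spaces}, J. Math. Econom., 24 (1995), pp.~331--346.

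\bibitem{S} D. Schmeidler, \emph{Equilibrium points of nonatomic games}, J. Statist. Phys., 7 (1973), pp.~295--300.

\end{thebibliography}
}
\end{document}
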